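# Dynamic Routing with Unforeseen Arrivals in Single Commodity Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We study the routing of continuous traffic to a single destination when, besides a known steady inflow, batches of traffic arrive without warning. Capacities are constant, links have no delay, and buffers are unlimited. For one batch at time zero, Sasaki and Hajek showed that relaxing the solution of a suitable convex *initial flow* problem minimizes the traffic in the network at all times. We extend this theorem to arbitrary sequences of batches. We give a causal rule that, at each time $t$, holds no more traffic than any control that knows the future and has capacities smaller by a factor $\gamma$. The factor is the value of a linear program that depends only on $t$ and the arrival times. It equals 1 for one batch, is at most 4/3 for two, and never exceeds $e$.**

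**For every choice of $t$ and the arrival times, no causal rule achieves a smaller factor on all networks. The best factor valid for all arrival patterns is exactly $e$. If the initial flow problem is simply solved again from the current state at each arrival, the best such factor is exactly 4.**

## I. Introduction

### A. Purpose

This paper determines how much extra capacity a single commodity network needs if it is to be routed optimally at all times without knowledge of future arrivals. We use the single destination case of Segall's model [2]. Hajek and Ogier [3] found a control for this model that minimizes the total traffic in the network at every time. Sasaki and Hajek [1, Theorem 2] showed that such a control is obtained from any one of a family of convex problems, by solving the problem once and relaxing the solution.

Their theorem assumes that the whole demand is known at time zero. So do the later results on optimality at all times with time-varying capacities [4], [5] and with link delays [6]. For unknown arrivals, causal policies that are optimal on every sample path are known for special wireless networks, such as tandems and certain forests [7], [8].

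General single destination networks have been treated online as polymatroid scheduling problems, with extra capacity given to the online algorithm as in [9]. Im, Kulkarni, and Munagala [10] proved that proportional fairness with speed $e+\epsilon$ is $O(1/\epsilon^2)$-competitive for weighted flow time. Jäger, Lindermayr, and Zondervan improved this to speed $2+\epsilon$ and ratio $O(1/\epsilon)$ [11], and obtained speed $1+\epsilon$ and ratio $O(1/\epsilon^2)$ with another algorithm [12]. See also [13]. These results allow job weights and, in [10]–[12], unknown job sizes. However, they bound only a cost integrated over time, and only within a factor larger than one.

We keep the conclusion of [1], an inequality at every time with no multiplicative or additive loss, and drop the assumption that the demand is known. This has a cost in capacity, and we find the worst-case cost exactly for every pattern of arrival times. One rule attains it for all patterns. With a single batch the cost vanishes, and we recover the theorem of [1] for the cost functions that give optimality at all times. To our knowledge, no guarantee of this kind was known for general networks with any constant factor.

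Several ingredients come from earlier work. The rates that we use are the lexicographically optimal ones of Megiddo [14] and Fujishige [15]. Without steady inflow, our rule is proportional fairness [10] with each arrival weighted by its size. The monotonicity of these rates is known [10], and we derive it by the argument of Topkis [16]. We also use the uncrossing of tight sets [17], and the principle that a conservative, order-preserving evolution does not amplify added mass [18]. The averaging argument and the example that produce the number $e$ are adapted from online speed scaling and machine minimization [19], [20].

The next two subsections give the model and recall what we need from [1]. Section II defines the factor $\gamma$ and the rule, and states the main theorem. Section III shows that the factor cannot be reduced and treats state feedback. Section IV concludes, and the proofs are in the Appendixes.

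### B. The Network Model

A network is a finite directed graph with node set $N$, a destination $\delta$ with no outgoing links, and a vector $C\geq 0$ of link capacities. Put $V=N-\delta$. For $y\in\mathbb R^V$ and $S\subseteq V$, write $y_S=\sum_{i\in S}y_i$. A *flow* is a vector $f$ with $0\le f\le C$, and $(Bf)_i$ is the flow into node $i\in V$ minus the flow out of it. A *control* $u$ is a measurable function from $[0,\infty)$ to flows. Controls that agree almost everywhere are identified.

The demand consists of a known vector $r\geq0$ of steady input rates and *batches* $a^1,a^2,\ldots\in\mathbb R_+^V$. The batches arrive at *epochs* $0=\tau_1<\tau_2<\cdots$, finitely many in any bounded interval. The state is

$$x(t)=\sum_{j:\tau_j\le t}a^j+\int_0^t (Bu(\tau)+r)\,d\tau .$$

The control is *admissible* if $x(t)\ge0$ for all $t$. The model of [1] is the case of one batch, $a^1=x(0)$.

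A *rule* assigns an admissible control to each sequence of batches. It is *causal* if, for every $\tau$, the control on $[0,\tau)$ depends only on the batches that arrive before $\tau$. For $s\ge1$, let $X_s(t)$ be the infimum of $x_V(t)$ over all controls that are admissible for the same demand in the network with capacities $C/s$. These controls may depend on $t$ and on all the batches.

Let $C(S)$ be the total capacity of the links leaving $S\subseteq V$, and define

$$c(S)=C(S)-r_S,\qquad \omega=-\min_{S\subseteq V}c(S).$$

The function $c$ is submodular. The number $\omega\ge0$ is the rate at which the steady input overloads the network.

### C. Flow Relaxation and Balanced Flows

A *relaxation* of a flow $f$, from a given state, is an admissible control $u$ with $u\le f$ that agrees with $f$ on the outgoing links of every nonempty node. Relaxations exist and can be computed in a distributed way [3].

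For a flow $f$, put $\sigma=Bf+r$. Then $\sigma_S\ge -c(S)$ for every $S$. Write $[y]_+=\max(y,0)$. We call $f$ *balanced* for $w\in\mathbb R_+^V$ if

$$\sum_{i\in V}[w_i+h\sigma_i]_+=\max_{S\subseteq V}\{w_S-hc(S)\}\qquad\text{for all }h>0. \tag{1.1}$$

The left side is at least the right side for every flow.

The initial flow problem $\bar P$ of [1], with $w$ in place of $x(0)$, minimizes $\sum_i d(\sigma_i,w_i)$ over the flows that saturate all links into $\delta$. Let $d$ be a node cost function whose scale function is strictly increasing, so that $F^\Phi$ is empty in the notation of [1]. Let $f$ be an optimal solution of finite cost. It is proved in [1, Appendix II] that for each $h>0$ there is a set $S\subseteq V$ with the following properties:

- $S$ contains every node with $w_i+h\sigma_i>0$ and no node with $w_i+h\sigma_i<0$.
- $f$ saturates the links leaving $S$ and vanishes on the links entering $S$.

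For this set, $w_S-hc(S)$ equals the left side of (1.1). Hence $f$ is balanced. One such cost function, finite everywhere, is $d(\sigma,\theta)=\int_0^\infty e^{-h}[\theta+h\sigma]_+\,dh$. Thus a balanced flow exists for every $w$.

## II. A Causal Rule That Matches a Slower Clairvoyant Control at All Times

Fix $t>0$, and let $\tau_1,\ldots,\tau_k$ be the epochs before $t$. A batch arriving exactly at $t$ contributes equally to both sides of the inequalities below, so we disregard it. Put

$$v_j=t-\tau_j,\qquad v_{k+1}=0,\qquad \Delta_j=v_j-v_{j+1}.$$

We call the interval $[\tau_j,\tau_j+\Delta_j)$ *phase* $j$. Define $\gamma=\gamma(\tau_1,\ldots,\tau_k;t)$ as the value of the linear program

$$\begin{aligned}\text{maximize}\quad&m_1+\cdots+m_k\\ \text{subject to}\quad&m_j+\cdots+m_l\le v_jR_l\qquad(1\le j\le l\le k),\\ &\textstyle\sum_l\Delta_lR_l\le1,\qquad m\ge0.\end{aligned}\tag{2.1}$$

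The first constraint says that a single queue served at rate $R_l$ can clear amounts $m_1,\ldots,m_l$, arriving at the first $l$ epochs, by time $t$. The program does not involve the network or the batch sizes.

*Theorem 1:* We have $1\le\gamma\le\min\{e,\ t/(t-\tau_k)\}$. In particular, $\gamma=1$ if $k=1$. If $k=2$ and $\theta=\tau_2/t$, then $\gamma=1/(1-\theta+\theta^2)\le4/3$. The supremum of $\gamma$ over all choices of epochs is $e$.

Appendix I contains the proof.

We now define the rule. Each amount $a^j_i>0$ is a *parcel*. It has a *progress* $p^j_i$, initially zero, and it is *open* from time $\tau_j$ until its progress reaches 1. Let $w_i$ be the sum of the *original* sizes of the open parcels of node $i$.

*Parcel Rule:* At time zero, and whenever a parcel opens or closes, find a flow $f$ that is balanced for $w$. Until the next such time, apply any relaxation of $f$ from the current state, and let each open parcel of node $i$ gain progress at rate $[-\sigma_i]_+/w_i$.

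The rule is causal and does not use $t$. It solves at most $k(|V|+1)$ initial flow problems before time $t$.

*Theorem 2:* For any network and any demand, the trajectory of the parcel rule satisfies

$$x_V(t)\le X_\gamma(t)\qquad\text{for every }t>0, \tag{2.2}$$

where $\gamma=\gamma(\tau_1,\ldots,\tau_k;t)$. Moreover, let $Y(t)$ be the infimum of the traffic at time $t$ over all admissible controls when $C$ and $r$ are unchanged and every batch is multiplied by $\gamma$. Then

$$x_V(t)-\omega t\le\frac{Y(t)-\omega t}{\gamma}. \tag{2.3}$$

The proof is in Appendix II. Inequality (2.3) shows that the factor applies only to the batches. No extra capacity is needed for the steady traffic.

If there is one batch, then $\gamma=1$, and the first flow remains balanced as parcels close (see the end of Appendix II). Any relaxation of an optimal solution of $\bar P$ is then a run of the parcel rule, and (2.2) is [1, Theorem 2] with $F^\Phi$ empty.

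Since $X_s(t)$ is nondecreasing in $s$, Theorems 1 and 2 give the following.

*Corollary 1:* The parcel rule satisfies $x_V(t)\le X_e(t)$ for all $t$. Hence, for every measurable $\kappa\ge0$, its cost $\int_0^\infty\kappa(t)x_V(t)\,dt$ is at most that of any admissible control for the capacities $C/e$.

The arrivals need not come in batches. Replace the sum of the batches in the state equation by any nonnegative, nondecreasing, right-continuous function $A(t)$, and define causality and $X_s$ as before.

*Corollary 2:* Suppose that new traffic is handed to the parcel rule at the multiples of $\lambda>0$. Then $x_V(t)\le X_e(t)+\lambda C(V)/e$ for every $A$ and $t$. There also exists a causal rule with $x_V(t)\le X_e(t)$ for every $A$ and $t$.

This is proved in Appendix III. The second rule is obtained as a limit and is not explicit.

## III. Limits on Causal Routing

### A. Optimality of the Factor

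The parcel rule has the best worst-case factor for each pattern of epochs separately, even among rules designed for that pattern.

*Theorem 3:* Fix $0=\tau_1<\cdots<\tau_k<t$ and $1\le s<\gamma(\tau_1,\ldots,\tau_k;t)$. There exist an acyclic network with $r=0$, whose paths have at most two links, and a finite family of batch sequences with these epochs, such that:

1. $X_s(t)=0$ for every sequence in the family.
2. Every causal rule has $x_V(t)>0$ for some sequence in the family, even if it knows the family and $t$.

The construction is in Appendix IV. Below the factor $\gamma$, therefore, no bound of the form $x_V(t)\le KX_s(t)$ holds for any $K$. Randomization does not help, because the family is finite and so some member has positive expected traffic at time $t$. By Theorem 1, the constant $e$ in Corollaries 1 and 2 cannot be reduced.

### B. Feedback from the State

The most direct way to use [1] with unforeseen arrivals is to start afresh at each epoch.

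*State Feedback Rule:* At each epoch $\tau_j$, find a flow that is balanced for $x(\tau_j)$. Apply any relaxation of it until the next epoch.

*Theorem 4:* For any network and any demand, the state feedback rule satisfies $x_V(t)\le X_4(t)$ for all $t$. For each $s$ with $1\le s<4$, there exist a line network with $r=0$, a sequence of batches, and a time $t$ for which $X_s(t)=0$ and the state feedback rule has $x_V(t)>0$.

Appendix V gives the proof. State feedback reduces the weight of a node as the node drains, so old traffic can linger. The parcel rule keeps the full weight of an arrival until that arrival is gone, and this lowers the factor from 4 to $e$.

## IV. Conclusion

Initial flow problems and flow relaxation give a guarantee at every time even when the demand is not known in advance. The extra capacity required in the worst case is given exactly by (2.1), and the factor grows from 1 for a single batch to $e$ for unrestricted arrivals. A particular network may need less. Our results assume that the initial flow problems are solved exactly, and they do not cover link delays, varying capacities, or several destinations.

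## Appendix I

### Proof of Theorem 1

The point $m=(1,0,\ldots,0)$, $R_l=1/t$ is feasible, so $\gamma\ge1$. Any feasible point has $R\ge0$ and $\sum_jm_j\le tR_k\le t/\Delta_k$, so $\gamma\le t/(t-\tau_k)$.

For $v\in(v_{l+1},v_l]$, the indices $j$ with $v\le v_j\le ev$ form an interval that is empty or ends at $l$. Hence

$$\frac1v\sum_{j:\,v\le v_j\le ev}m_j\le eR_l .$$

Integrating over $v\in(0,t]$ gives $\sum_jm_j\le e\sum_l\Delta_lR_l\le e$.

For $k=2$, scale so that $t=1$ and $m_1+m_2=1$. The least value of $\sum_l\Delta_lR_l$ allowed by the first constraint of (2.1) is $\theta(1-m_2)+\max\{1-\theta,m_2\}$. Its minimum, attained at $m_2=1-\theta$, is $1-\theta+\theta^2$.

Finally, let $0<\beta<1$ and $v_j=t\beta^{j-1}$. Put

$$\mu=\max_{n\ge1}n\beta^{n-1}\le\frac1{e\beta\ln(1/\beta)} .$$

The values $m_j=1$ and $R_l=\mu/v_l$ satisfy the first constraint. After scaling, they give

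$$\gamma\ge\frac{k}{\mu\,((k-1)(1-\beta)+1)} .$$

As $k\to\infty$, the right side tends to a limit that is at least $e\beta\ln(1/\beta)/(1-\beta)$. This tends to $e$ as $\beta\to1$. □

## Appendix II

### Proof of Theorem 2

Claims 1–3 describe the motion of the network under the rule. Claim 4 splits the batches into a part that the slower network could clear and a remainder. Claims 5 and 6 show that the rule clears the first part. Claim 7 shows that adding the remainder raises the final traffic by no more than its own size.

*Definition:* Let $Z$ be the smallest minimizer of $c$, and let $M(w,h)$ be the smallest maximizer of $w_S-hc(S)$. Both exist by submodularity. Put

$$T_i(w)=\sup\{h>0:i\in M(w,h)\},\qquad \rho(W)=\min_{W\subseteq S\subseteq V}c(S),$$

with $\sup\emptyset=0$.

The function $\rho$ is nondecreasing. Submodularity and $c(Z)\le c(S\cap Z)$ give

$$c(S\cup Z)\le c(S)\qquad\text{for all }S. \tag{A.2.1}$$

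*Claim 1:*

(a) $Z\subseteq M(w,h)$ for all $w$ and $h$.

(b) If $w\le w'$ on $V-Z$, then $T(w)\le T(w')$.

(c) If $h>0$ and $w_S\le h(c(S)+\omega)$ for all $S$, then $T_i(w)\le h$ for $i\notin Z$.

*Proof:* Suppose $w/h\le w'/h'$. Put $\phi(S)=w_S/h-c(S)$ and $\phi'(S)=w'_S/h'-c(S)$. For $S=M(w,h)$ and $S'=M(w',h')$,

$$\phi(S)-\phi(S\cap S')\le\phi'(S)-\phi'(S\cap S')\le\phi'(S\cup S')-\phi'(S')\le0 .$$

So $S\cap S'$ maximizes $\phi$, and therefore $S\subseteq S'$. Thus $M$ is nondecreasing in $w$ and nonincreasing in $h$.

Since $M(0,h)=Z$, part (a) follows. Hence $M(w,h)$ is the smallest maximizer among the supersets of $Z$, and it does not depend on the values of $w$ on $Z$. This gives (b). In (c), the maximum of $w_S-hc(S)$ is at most $h\omega$, and $Z$ attains this value. So $M(w,h')=Z$ for all $h'\ge h$. □

*Claim 2:* Let $f$ be balanced for $w$, and let $W=\{i:w_i>0\}$.

(a) $\sigma\ge0$ on $Z$, $\sigma\le0$ on $V-Z$, and $\sigma_Z=\omega$.

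(b) For $i\in W$, we have $T_i(w)>0$ and $[-\sigma_i]_+/w_i=1/T_i(w)$, where $1/\infty=0$.

(c) $\sigma_{W\cup Z}=-\rho(W)$.

*Proof:* Dividing (1.1) by $h$ and letting $h\to\infty$ gives $\sum_i[\sigma_i]_+=\omega$. Since $\sigma_Z\ge-c(Z)=\omega$, part (a) follows.

For $S=M(w,h)$, equation (1.1) forces equality throughout

$$w_S-hc(S)\le w_S+h\sigma_S\le\sum_i[w_i+h\sigma_i]_+ .$$

Therefore

$$\sigma_S=-c(S),\qquad\{i:w_i+h\sigma_i>0\}\subseteq S\subseteq\{i:w_i+h\sigma_i\ge0\}. \tag{A.2.2}$$

For $i\in W$, it follows that $T_i(w)=w_i/(-\sigma_i)$ if $\sigma_i<0$, and $T_i(w)=\infty$ otherwise. This is (b).

For small $h$, the left side of (1.1) is $w_V+h\sigma_{W\cup Z}$ by (a), and the right side is $w_V-h\rho(W)$. This is (c). □

*Claim 3:* Let $f$ be balanced for $w$, with $W$ as above. Apply a relaxation of $f$ from a state $y$, with no new batches, and let $y(h)$ be the state after time $h$.

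(a) If $y=w$, then $y_i(h)=[y_i+h\sigma_i]_+$ for all $i$ and $h$.

(b) Suppose $y$ is positive on $W$ and zero outside $W\cup Z$. As long as $y_i+h\sigma_i\ge0$ for all $i\in W$, we have $y_i(h)=y_i+h\sigma_i$ on $W\cup Z$ and $y_i(h)=0$ elsewhere.

*Proof:* While node $i$ is nonempty, its content changes at rate at most $\sigma_i$. Hence $y_i(h)\le[y_i+h\sigma_i]_+$. By Claim 2(a), these upper bounds are the asserted values in both cases. It suffices to show that $y_V(h)$ is at least their sum.

For every $S$, we have $y_V(h)\ge y_S(h)\ge y_S-hc(S)$. In case (a), choose $S=M(w,h)$ and use (1.1). In case (b), (A.2.1) lets us choose $S\supseteq W\cup Z$ with $c(S)=\rho(W)$. Then $y_S-hc(S)=y_V+h\sigma_{W\cup Z}$ by Claim 2(c). □

Apply Claims 2 and 3(b) successively between the times at which parcels open or close. We obtain the following facts about the parcel rule.

- An open parcel of node $i$ gains progress at rate $1/T_i(w)$.
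- A node $i\notin Z$ holds $\sum_j a^j_i(1-p^j_i)$, where the sum is over its open parcels.
- The content of a node of $Z$ never decreases, and $x_Z$ grows at rate $\omega$ between epochs.

The last two facts maintain the hypotheses of Claim 3(b). Writing $W(\tau)$ for the set of nodes with an open parcel at time $\tau$, we also obtain

$$x_V(t)=\sum_{j=1}^k a^j_V-\int_0^t\rho(W(\tau))\,d\tau. \tag{A.2.3}$$

*Claim 4:* For every $s\ge1$, there are batches $b^j$ with $0\le b^j\le a^j$ and $b^j_Z=0$ such that

$$b^j_S+\cdots+b^k_S\le\frac{v_j}{s}\,(c(S)+\omega)\qquad\text{for all }j\text{ and }S, \tag{A.2.4}$$

and such that $E=\sum_j(a^j_V-b^j_V)$ satisfies $\omega t+E\le X_s(t)$. If $s=\gamma$, then also $\omega t+\gamma E\le Y(t)$.

*Proof:* A *chain* is a sequence $Z\subseteq S_1\subseteq\cdots\subseteq S_k\subseteq V$. Its *slack* is

$$\sum_j\left[\frac{\Delta_j}{s}(c(S_j)+\omega)-b^j_{S_j}\right].$$

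All slacks are nonnegative when $b=0$. Choose $b$ to maximize $\sum_j b^j_V$ subject to $0\le b\le a$ and nonnegativity of all slacks.

The constant chain $Z,\ldots,Z$ forces $b^j_Z=0$ and has zero slack. Consider next the chain that equals $Z$ before index $j$ and $S\cup Z$ from index $j$ on. Together with (A.2.1), it gives (A.2.4).

Chains are closed under termwise union and intersection, and the slack is submodular for these operations. Thus the union $(S_1,\ldots,S_k)$ of all chains of zero slack has zero slack. If $i\notin S_j$, then $b^j_i=a^j_i$, since otherwise $b^j_i$ could be increased. Therefore

$$E=\sum_j\left[a^j_{S_j}-\frac{\Delta_j}{s}(c(S_j)+\omega)\right]. \tag{A.2.5}$$

Take any admissible control for the capacities $C/s$, and follow the content of $S_j$ during phase $j$. It gains $a^j_{S_j}$ at the epoch and then changes at rate at least $r_{S_j}-C(S_j)/s$. Passing from $S_j$ to $S_{j+1}$ cannot decrease it. Hence

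$$X_s(t)\ge\sum_j\left[a^j_{S_j}+\Delta_j\left(r_{S_j}-C(S_j)/s\right)\right]. \tag{A.2.6}$$

For $S\supseteq Z$, we have $r_S\ge r_Z=\omega+C(Z)\ge\omega$, so

$$r_S-\frac{C(S)}s=\left(1-\frac1s\right)r_S-\frac{c(S)}s\ge\omega-\frac{c(S)+\omega}{s}.$$

With (A.2.5) and (A.2.6), this gives $X_s(t)\ge\omega t+E$.

If $s=\gamma$, the argument for (A.2.6), with capacities $C$ and batches $\gamma a^j$, gives

$$Y(t)\ge\sum_j[\gamma a^j_{S_j}-\Delta_jc(S_j)]=\omega t+\gamma E. \qquad\square$$

*Definition:* The *token system* has $k$ tokens. Token $j$ opens at $\tau_j$ with progress zero and closes when its progress reaches 1. While $j$ is the smallest index of an open token, all open tokens gain progress at rate $\gamma/v_j$.

Tokens close in the order of their indices.

*Claim 5:* Every token is closed by time $t$.

*Proof:* Suppose not. Then token $k$ is still open at time $t$. We construct a point that contradicts the definition of $\gamma$.

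Let $q$ be the largest index such that all tokens $j<q$ are closed by time $\tau_q$. For $q\le j\le k$, let $\ell(j)=l$ if token $j$ closes in $(\tau_l,\tau_l+\Delta_l]$, and let $\ell(j)=k$ if it is open at $t$. Put $\ell(q-1)=q$. Then $\ell$ is nondecreasing and $\ell(k)=k$. By the choice of $q$, we have $\ell(j-1)\ge j$ for $q\le j\le k$. The set

$$\Gamma=\{(j,l):q\le j\le k,\ \ell(j-1)\le l\le\ell(j)\}$$

is thus a path from $(q,q)$ to $(k,k)$ on which $j\le l$ and each step increases one coordinate by 1. At any time in a phase $l\ge q$, the open tokens are $j,\ldots,l$ for some $(j,l)\in\Gamma$.

Put $R_k=1$ and $m_k=v_k$, and traverse $\Gamma$ backward.

- On a step from $(j+1,l)$ to $(j,l)$, where $l=\ell(j)$, put $m_j=\Delta_jR_l$.
- On a step from $(j,l+1)$ to $(j,l)$, put $R_l=(m_j+\cdots+m_l)/v_j$.

By induction, all these numbers are positive, $R_l<R_{l+1}$, and

$$m_j+\cdots+m_l=v_jR_l\qquad\text{for }(j,l)\in\Gamma. \tag{A.2.7}$$

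Put $m_j=R_j=0$ for $j<q$.

We check the first constraint of (2.1). It is trivial for $l<q$. Fix $l\ge q$, choose $j^*$ with $(j^*,l)\in\Gamma$, and let $\psi(j)=v_jR_l-(m_j+\cdots+m_l)$. For $q\le j<l$,

$$\psi(j+1)-\psi(j)=\Delta_j(R_{\ell(j)}-R_l).$$

This is at most zero for $j<j^*$, where $\ell(j)\le l$. It is at least zero for $j\ge j^*$, where $\ell(j)\ge l$. So $\psi(j)\ge\psi(j^*)=0$ for $q\le j\le l$. For $j<q$, we have $\psi(j)\ge\psi(q)\ge0$.

Now weight the progress of token $j$ by $m_j$. By (A.2.7), the total weighted progress grows at rate $\gamma R_l$ throughout phase $l$. Token $k$ is open at $t$ and $m_k>0$, so

$$\gamma\sum_l\Delta_lR_l<\sum_jm_j .$$

Dividing $(m,R)$ by $\sum_l\Delta_lR_l$ gives a feasible point of (2.1) with value greater than $\gamma$, a contradiction. □

Take $b$ from Claim 4 with $s=\gamma$. Run the parcel rule separately on the batches $a$ and on the batches $b$, and distinguish the two runs by superscripts.

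*Claim 6:* $x^b_V(t)=\omega t$.

*Proof:* We show that a parcel of batch $j$ in the $b$-run always has at least the progress of token $j$. Only finitely many parcels and tokens open or close before $t$, and all rates are constant between these events. We use induction over the events.

Suppose the assertion holds at an event. If no token is open, then no parcel is open. Otherwise, let $j$ be the smallest index of an open token. All open parcels belong to batches $j,\ldots,k$, so $w^b\le b^j+\cdots+b^k$. They all lie outside $Z$. By (A.2.4) and Claim 1(c), each of them gains progress at rate at least $\gamma/v_j$. So the assertion holds up to the next event.

By Claim 5, all parcels are closed by time $t$. The nodes outside $Z$ are then empty. The set $Z$ has received no parcels and holds $\omega t$. □

*Claim 7:* $x^a_V(t)\le x^b_V(t)+E$.

*Proof:* We show, again by induction over events, that each parcel of the $b$-run has at least the progress of the corresponding parcel of the $a$-run. If this holds at an event, then every parcel open in the $b$-run is open in the $a$-run, so $w^b\le w^a$. Claim 1(b) gives $T(w^b)\le T(w^a)$, and the assertion holds up to the next event.

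Thus $W^b(\tau)\subseteq W^a(\tau)$ for all $\tau<t$. Since $\rho$ is nondecreasing, the claim follows from (A.2.3). □

Claims 6 and 7 give $x^a_V(t)\le\omega t+E$. Inequalities (2.2) and (2.3) now follow from Claim 4. □

*Remark (One Batch):* Let $f$ be balanced for $w=x(0)$. Obtain $w'$ from $w$ by setting to zero the entries of the nodes that have emptied by some time $h_0$. We verify that $f$ is balanced for $w'$.

Choose $h'>h_0$ such that $w_i+h'\sigma_i>0$ whenever $w'_i>0$. For $h\ge h'$, the emptied nodes contribute nothing to the left side of (1.1), and by (A.2.2) they lie outside $M(w,h)$. So (1.1) holds for $w'$.

For $h<h'$, take $S=M(w,h')$. By (A.2.2), $w'_i+h\sigma_i$ is nonnegative on $S$ and nonpositive off $S$, and $\sigma_S=-c(S)$. So (1.1) holds for $w'$ in this case too.

## Appendix III

### Proof of Corollary 2

Let $A^\lambda(\tau)=A(\lambda\lfloor\tau/\lambda\rfloor)$, and let $u^\lambda$ be the control of the parcel rule for $A^\lambda$. It is causal, and it is admissible for $A$ because $A\ge A^\lambda$.

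Let $u^*$ be admissible for $A$ with capacities $C/e$. Delay $u^*$ by $\lambda$, using zero flow on $[0,\lambda)$. Since $A^\lambda(\tau)\ge A(\tau-\lambda)$ for $\tau\ge\lambda$, the delayed control is admissible for $A^\lambda$. By time $t$, it delivers to $\delta$ at most $\lambda C(V)/e$ less than $u^*$ does. By Corollary 1, $u^\lambda$ delivers at least as much as the delayed control. The traffic in the network is the amount received minus the amount delivered, so the first assertion follows.

For the second assertion, fix the choices made by the parcel rule as functions of its current data, and fix a free ultrafilter on the positive integers. The controls form a weak-* compact subset of $L^\infty$. For each $A$, take the limit of $u^{1/n}$ along the ultrafilter. Restriction to $[0,\tau)$ is weak-* continuous, so the resulting rule is causal. Each $x_i(t)$ is a weak-* continuous function of the control, so admissibility and the bound pass to the limit. □

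## Appendix IV

### Proof of Theorem 3

Let $(m,R)$ be optimal in (2.1). We may take $R_l=\max_{j\le l}(m_j+\cdots+m_l)/v_j$, which is nondecreasing in $l$. Put $R_0=0$ and $g_l=R_l-R_{l-1}$. Choose an integer $n\ge2$ with $kstR_k/n<\gamma-s$.

The network has a set $U_1$ of $n^{k-1}$ *sources*, together with $k$ *hubs* and the destination. Every source has a link of capacity $sg_l$ to hub $l$. Hub $l$ has a link of capacity $sg_ln^{k-l}$ to $\delta$.

The family has one sequence for each choice of sets $U_1\supseteq U_2\supseteq\cdots\supseteq U_k$ with $|U_l|=n^{k-l}$. In this sequence, batch $l$ places $m_l$ at each source of $U_l$.

*Claim 8:* $X_s(t)=0$ for every sequence in the family.

*Proof:* Put $U_{k+1}=\emptyset$. Whenever a source in $U_l-U_{l+1}$ is nonempty, let it send at rates $g_1,\ldots,g_l$ to hubs $1,\ldots,l$. Hub $l$ receives traffic only from $U_l$, so it can forward everything at once within the capacities $C/s$.

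A source in $U_l-U_{l+1}$ is then a single queue with service rate $R_l$. Its content at time $t$ is

$$\max_{j\le l}\,[m_j+\cdots+m_l-v_jR_l]_+=0. \qquad\square$$

*Claim 9:* Every causal rule has $x_V(t)>0$ for some sequence in the family.

*Proof:* Let $U_{l+1}$ consist of the $n^{k-l-1}$ fullest sources of $U_l$ just before $\tau_{l+1}$. This is well defined, because by causality the state at that moment depends only on $U_1,\ldots,U_l$.

Suppose the network is empty at time $t$. Then hub $l'$ has received in total at most $tsg_{l'}n^{k-l'}$. During phase $l$, the sources in $U_l$ therefore send at most $stR_kn^{k-l-1}$ to the hubs $l'>l$. By the link capacities, they send at most $s\Delta_lR_ln^{k-l}$ to the hubs $l'\le l$.

The average content of a source in $U_l$ thus rises by $m_l$ at $\tau_l$ and falls by at most $s\Delta_lR_l+stR_k/n$ during phase $l$. Passing from $U_l$ to $U_{l+1}$ does not lower the average. At time $t$, the one source in $U_k$ holds at least

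$$\sum_lm_l-s\sum_l\Delta_lR_l-\frac{kstR_k}{n}\ge\gamma-s-\frac{kstR_k}{n}>0,$$

a contradiction. □

Claims 8 and 9 prove the theorem. □

## Appendix V

### Proof of Theorem 4

Let $y=x(\tau_l)$. By Claims 2 and 3(a), during phase $l$ the state feedback rule gives

$$x_i(\tau_l+h)=y_i\,[1-h/T_i(y)]_+\qquad\text{for }i\notin Z, \tag{A.5.1}$$

where the right side is zero if $y_i=0$. The content of $Z$ grows at rate $\omega$. By (1.1) and Claim 1(a), the total traffic decreases over the phase by

$$\min_{S\supseteq Z}\{y_{V-S}+\Delta_lc(S)\}. \tag{A.5.2}$$

*Claim 10:* $x_V(t)\le X_4(t)$.

*Proof:* Take $b$ and $E$ from Claim 4 with $s=4$, and run the rule on $a$ and on $b$. Both (A.5.1) and (A.5.2) are nondecreasing functions of the restriction of $y$ to $V-Z$, the first by Claim 1(b). By induction over phases, $x^b\le x^a$ on $V-Z$. Hence $x^a_V(t)\le x^b_V(t)+E$. It remains to show that $x^b_V(t)=\omega t$.

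Let $\xi^l$ be $x^b(\tau_l)$ with its entries on $Z$ set to zero. We show by induction that

$$\xi^l\le\sum_{j\le l}(v_l/v_j)^2\,b^j. \tag{A.5.3}$$

This is clear for $l=1$. If it holds for $l$, then (A.2.4) gives, for every $S$,

$$\xi^l_S\le\int_{v_l}^\infty\frac{2v_l^2}{v^3}\sum_{j\le l:\,v_j\le v}b^j_S\,dv\le\int_{v_l}^\infty\frac{2v_l^2}{v^3}\cdot\frac v4\,(c(S)+\omega)\,dv=\frac{v_l}2\,(c(S)+\omega).$$

By Claim 1(b) and (c), $T_i(x^b(\tau_l))\le v_l/2$ for $i\notin Z$. So phase $l$ multiplies the content of each such node by at most

$$[1-2\Delta_l/v_l]_+\le(1-\Delta_l/v_l)^2=(v_{l+1}/v_l)^2 .$$

For $l<k$, this proves (A.5.3) for $l+1$. For $l=k$, the factor is zero, so $V-Z$ is empty at time $t$. The set $Z$ holds $\omega t$. □

*Claim 11:* If $1\le s<4$, there is a line network with $r=0$ and a sequence of batches for which $X_s(1)=0<x_V(1)$.

*Proof:* Choose $\epsilon\in(0,1)$ with $s'=s/(1-\epsilon)<4$, and put $\eta=(1-s'/4)/(2s')$. Define $z_1=0$ and

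$$z_{j+1}=\frac{z_j+\eta}{1-\eta}\left(1-\frac{\eta s'}{1+z_j}\right).$$

For $z_j\ge0$, the inequality $4z_j\le(1+z_j)^2$ gives

$$(1-\eta)(z_{j+1}-z_j)=\eta\,\frac{(1+z_j)^2-s'z_j-s'\eta}{1+z_j}\ge\frac\eta2\left(1-\frac{s'}4\right).$$

So $z_j\to\infty$. Choose $k$ with $1+z_k>s'$.

The network is the line $k\to k-1\to\cdots\to1\to\delta$, and the link leaving node $l$ has capacity $C_l=s'\epsilon^l$. Here $Z=\emptyset$. Let $t=1$ and $v_j=(1-\eta)^{j-1}$ for $j\le k$. Node $l$ receives $\epsilon^l\Delta_j$ at each epoch $\tau_j$ with $j<l$, receives $\epsilon^lv_l$ at $\tau_l$, and receives nothing afterward.

Since $C_l/s\ge\sum_{l'\ge l}\epsilon^{l'}$, the slower network can drain every node $l$ at the constant rate $\epsilon^l$ during $[0,1]$. This is admissible and empties the network at time 1. So $X_s(1)=0$.

Now consider the state feedback rule, and let $y=x(\tau_j)$. Nodes $j,\ldots,k$ are nonempty. Let $h<y_j/C_j$, and let $S$ be a set that omits one of these nodes. Adding all of them to $S$ strictly increases $y_S-hc(S)$. Indeed, if $j\in S$, then $c$ does not increase. If $j\notin S$, then $c$ increases by at most $C_j$, while $y_S$ increases by at least $y_j$. Hence

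$$T_l(y)\ge y_j/C_j\qquad\text{for }l\ge j. \tag{A.5.4}$$

We show by induction that each node $l\ge j$ holds at least $\epsilon^lv_jz_j$ before batch $j$ is added. This is trivial for $j=1$. Suppose it holds for some $j<k$. After the batch, node $j$ holds at least $\epsilon^jv_j(1+z_j)$, and each node $l>j$ holds at least $\epsilon^lv_j(z_j+\eta)$. By (A.5.1) and (A.5.4), each node $l>j$ retains at least the fraction $1-\eta s'/(1+z_j)$ of its content through phase $j$. It is left with at least $\epsilon^lv_{j+1}z_{j+1}$, as required.

At time $\tau_k$, node $k$ therefore holds at least $\epsilon^kv_k(1+z_k)>C_kv_k$. It cannot empty by time 1. □

Claims 10 and 11 prove the theorem. □
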